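\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\corr}{\operatorname{corr}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\title{Sharp correlation bounds for bivariate copulas of finite rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A bivariate distribution function has rank at most $r$ if it is a sum of $r$ products of univariate functions of arbitrary sign. The Farlie--Gumbel--Morgenstern, Sarmanov, Bernstein, B-spline and polynomial copulas all have finite rank. It is proved that every copula of rank at most $r$ has Spearman's rho at most $1-1/r^2$ and Kendall's tau at most $1-1/r$, and that in both cases the diagonal checkerboard copula is the only maximizer. Sharp bounds are also obtained for Chatterjee's coefficient and for the uniform distance to the Fr\'echet--Hoeffding bound. For equal marginals with finite variance, the largest Pearson correlation at rank $r$ is determined exactly. For unequal marginals with continuous positive densities on intervals and finite moments of an order above two, its deficit is determined asymptotically. Finally, the largest Spearman's rho of a polynomial copula of degree $n$ in each variable is shown to be $1-(\pi^2+o(1))/n^2$, compared with $1-2/(n+1)$ for the Bernstein copula.
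\end{abstract}

\section{Introduction}

We consider the question that led Baker (2008) to his order-statistics construction: how much dependence can be produced by adding a few terms to a product of marginals? Let $(X,Y)$ have distribution function $H$ and marginals $F$ and $G$. We say that $H$ has {\it rank at most $r$} if
\begin{equation}\label{rank}
 H(x,y)=\sum_{k=1}^r A_k(x)B_k(y)
\end{equation}
for some real functions $A_k$ and $B_k$. No sign, monotonicity or smoothness condition is placed on these functions.

Recall that a copula $C$ is the distribution function of a pair $(U,V)$ of uniform variables on $[0,1]$. Spearman's rho and Kendall's tau are
\[
 \rho(C)=1-6E(U-V)^2,\qquad
 \tau(C)=E\bigl[\sgn(U-U')\sgn(V-V')\bigr],
\]
where $(U',V')$ is an independent copy of $(U,V)$. Both equal $1$ at the Fr\'echet--Hoeffding bound $M(u,v)=\min(u,v)$, whose rank is infinite. If $C$ has rank at most $r$, then so does $C(F(x),G(y))$.

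The Farlie--Gumbel--Morgenstern (FGM) copula $uv+\theta u(1-u)v(1-v)$ has rank at most $2$, and its correlation is at most $1/3$ (Schucany et al., 1978). Many families of the form (\ref{rank}) have been introduced to enlarge this range. One iteration of the FGM construction raises $\rho$ to about $0.434$ (Huang and Kotz, 1984). Allowing an arbitrary product as the perturbation gives the Sarmanov family, for which the sharp bounds are $\rho\le3/4$ and $\tau\le1/2$; see Amblard and Girard (2002), Shubina and Lee (2004), and the recent account of Blier-Wong (2026). Families with more terms were studied by Amblard et al.\ (2013), among others.

Baker's distribution mixes pairs of order statistics from two samples of size $n$. Its copula is the Bernstein copula, which has rank at most $n$ and reaches $\rho=(n-1)/(n+1)$. Lin and Huang (2010) studied how fast its correlation approaches the Fr\'echet--Hoeffding value. Dou et al.\ (2016) gave EM algorithms for fitting it, with a separate algorithm for highly correlated data. Dou et al.\ (2021) then obtained larger correlations by replacing the Bernstein basis with B-splines.

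These results concern particular families. To our knowledge, the largest correlation over {\it all} distributions of rank $r$ has been determined only for $r\le2$. In this paper we determine it for every $r$, for Spearman's rho, for Kendall's tau, and for Pearson's correlation with equal marginals. We also show that the Bernstein copula is far from optimal among polynomial copulas of the same degree, and we find the optimal asymptotic constant for Spearman's rho in that class.

The proofs use two classical ideas. The first is the theorem of Hobby and Rice (1965), which Micchelli and Pinkus (1978) applied to the $L^1$ approximation of totally positive kernels by sums of products. Since $1-\rho(C)=12\iint|M-C|$, our bounds for Spearman's and Pearson's correlations are closely related to their work. For Kendall's tau, which is quadratic in the distribution, that method alone loses a factor of two. We remove the loss by first reweighting one marginal, in the way that Motzkin and Straus (1965) reweight the vertices of a graph.

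The results are stated in Section 2 and illustrated in Section 3. Section 4 discusses their limitations and some open problems. All proofs are given in the Appendix.

\section{Correlation bounds based on the rank}

\subsection{The case of uniform marginals}

Let $C_r^*$ be the {\it diagonal checkerboard copula}, whose density equals $r$ on the squares $[(k-1)/r,k/r]^2$, $1\le k\le r$, and vanishes elsewhere. It has rank $r$.

\begin{theorem}\label{thm:main}
If the copula $C$ has rank at most $r$, then
\[
 |\rho(C)|\le1-\frac1{r^2},\qquad |\tau(C)|\le1-\frac1r.
\]
Each of the equalities $\rho(C)=1-1/r^2$ and $\tau(C)=1-1/r$ holds if and only if $C=C_r^*$.
\end{theorem}

\begin{remark}
The bounds are elementary when $C$ is a {\it mixture} of $r$ product distributions. For instance, two independent observations then come from the same component with probability at least $1/r$, and such pairs contribute nothing to $\tau$. A copula of finite rank need not have this structure. The density $1+\cos2\pi(u-v)$ has rank $3$, but it is not a finite mixture of products, because it is the slack function of a disk; see Gouveia et al.\ (2013). Theorem \ref{thm:main} shows that terms of both signs do not enlarge the range of $\rho$ or $\tau$.
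\end{remark}

The same copula is extremal in two further senses. Let
\[
 \xi(C)=6\int_0^1\!\!\int_0^1\{\partial_uC(u,v)\}^2\,du\,dv-2
\]
be the coefficient of Dette et al.\ (2013) and Chatterjee (2021).

\begin{proposition}\label{prop:other}
If the copula $C$ has rank at most $r$, then
\[
 \xi(C)\le1-\frac1r,\qquad \|M-C\|_\infty\ge\frac1{4r},
\]
and $C_r^*$ attains both bounds. Moreover, every copula lies within uniform distance $1/(4r)$ of a copula of rank at most $r$.
\end{proposition}

Thus $1/(4r)$ is the exact worst-case error in approximating bivariate copulas by copulas with $r$ terms.

\subsection{The case of general marginals}

Suppose that $X$ and $Y$ have finite positive variances. They may be continuous, discrete or mixed. The optimal $r$-level quantization error of $F$, and its standardized version, are
\[
 Q_r(F)=\min_{c_1,\ldots,c_r}E\min_k(X-c_k)^2,\qquad
 \delta_r(F)=\frac{Q_r(F)}{\Var X}.
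\]
The minimum is attained (Graf and Luschgy, 2000). For a uniform distribution, $\delta_r=1/r^2$.

The next bound applies to every joint distribution, whatever its rank. Let $\sigma_r$ be the infimum of the numbers $\sigma\ge0$ for which there exist $e_1,\ldots,e_{r-1}\in L^2(F)$ such that
\begin{equation}\label{sigma}
 \Cov(f(X),g(Y))\le\sigma\{\Var f(X)\Var g(Y)\}^{1/2}
\end{equation}
for all $g\in L^2(G)$ and all $f\in L^2(F)$ uncorrelated with $e_1,\ldots,e_{r-1}$. Then $\sigma_1$ is the maximal correlation. When the canonical expansion of Lancaster (1958) exists, $\sigma_r$ is the $r$th canonical correlation. If $H$ has rank at most $r$, then $\sigma_r=0$ (Lemma \ref{lem:density}).

\begin{theorem}\label{thm:pearson}
For every pair $(X,Y)$ with finite positive variances and every $r\ge1$,
\begin{equation}\label{pearson}
 \corr(X,Y)^2\le\{1-(1-\sigma_r)\delta_r(F)\}\{1-(1-\sigma_r)\delta_r(G)\}.
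\end{equation}
If $F=G$ and $0\le\sigma\le1$, the largest correlation subject to $\sigma_r\le\sigma$ is $1-(1-\sigma)\delta_r(F)$. Among distributions of rank at most $r$ with both marginals equal to $F$, the largest correlation is $1-\delta_r(F)$, and it is attained by a mixture of at most $r$ product distributions.
\end{theorem}

\begin{remark}
For $r=1$, inequality (\ref{pearson}) says that the correlation is bounded by the maximal correlation. For a copula it gives $\sigma_r\ge1-r^2(1-|\rho|)$, so a large rank correlation forces many large canonical correlations. An inequality of this type for functions on a graph, with about twice as many levels and a larger constant, was proved by Kwok et al.\ (2013).
\end{remark}

For unequal marginals, (\ref{pearson}) need not be attained, but the optimal rate of approach to the Fr\'echet--Hoeffding value can be found. Let $\alpha=F^{-1}$ and $\beta=G^{-1}$, and put
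\[
 \Delta_r=\Cov(\alpha(U),\beta(U))-\sup\Cov(X,Y),
\]
where the supremum is over all distributions of rank at most $r$ with marginals $F$ and $G$.

\begin{theorem}\label{thm:unequal}
Suppose that $\alpha$ and $\beta$ have continuous positive derivatives on $(0,1)$, and that $F$ and $G$ have finite absolute moments of some order $p>2$. Then
\[
 \lim_{r\to\infty}r^2\Delta_r
 =\frac1{12}\biggl(\int_0^1\{\alpha'(u)\beta'(u)\}^{1/3}\,du\biggr)^3<\infty.
\]
\end{theorem}

\subsection{The case in which the copula is a polynomial}

Let $\mathcal P_n$ be the set of copulas that are polynomials of degree at most $n$ in each variable. It contains the Bernstein copulas of order $(n,n)$, and $\mathcal P_2$ is the FGM family. Since $C(0,v)=0$, every member has rank at most $n$, and hence $1-\rho\ge1/n^2$. The best Bernstein copula has $1-\rho=2/(n+1)$. The first of these two orders is the correct one for $\mathcal P_n$.

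\begin{theorem}\label{thm:poly}
As $n\to\infty$,
\[
 \sup_{C\in\mathcal P_n}\rho(C)=1-\frac{\pi^2+o(1)}{n^2}.
\]
\end{theorem}

Therefore, the slow convergence of Baker's correlation is caused by the nonnegativity of the Bernstein coefficients. The restriction to polynomials costs only a factor $\pi^2$ relative to Theorem \ref{thm:main}.

\section{Three illustrative examples}

\subsection{Normal marginals}

With two normal marginals, the FGM correlation is at most $1/\pi\approx0.318$. By Theorem \ref{thm:pearson} and the quantization errors tabulated by Max (1960), the largest correlations at ranks $2$, $3$, $4$ and $5$ are $0.637$, $0.810$, $0.883$ and $0.920$.

If $F$ is uniform on $[0,1]$ and $G$ is standard normal, the integral in Theorem \ref{thm:unequal} is $(2\pi)^{-1/3}(3\pi)^{1/2}$. The supremum of the correlation at rank $r$ is then
\[
 \sqrt{\frac3\pi}-\frac{3\sqrt\pi}{4r^2}+o(r^{-2}).
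\]

\subsection{Contingency tables}

Let $(p_{i,j})$ be a probability table with ordered rows and columns. Spreading each $p_{i,j}$ uniformly over a rectangle whose sides are the corresponding marginal probabilities gives a copula with the same rank and the same value of $\tau$, with ties counted as zero. If the matrix has rank $r$, Theorem \ref{thm:main} gives
\[
 2\,\biggl|\sum_{i<k}\sum_{j<l}(p_{i,j}p_{k,l}-p_{i,l}p_{k,j})\biggr|\le1-\frac1r.
\]
With $r$ replaced by the smaller dimension of the table, this is the bound by which Stuart (1953) normalized his coefficient $\tau_c$. The theorem shows that the dimension can be replaced by the rank.

\subsection{The Illinois education data}

The reading and mathematics scores analyzed by Dou et al.\ (2016) have sample rank correlation $0.851$. A copula with this value of $\rho$ must have rank at least $3$, and a Bernstein copula of order $(n,n)$ needs $n\ge13$.

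The kernel $J$ in (\ref{J}) below defines a member of $\mathcal P_{2l-1}$ whose Spearman's rho is the largest zero of the Legendre polynomial of degree $l$. Table \ref{tab} shows that degree $7$ already suffices to exceed $0.851$. This comparison concerns only the attainable correlation and says nothing about goodness of fit.

\begin{table}[htbp]
\caption{Spearman's rho for copulas of degree $n$.}\label{tab}
\begin{center}
\begin{tabular}{lcccc}
\hline
$n$ & 3 & 5 & 7 & 9\\
\hline
Best Bernstein copula & 0.500 & 0.667 & 0.750 & 0.800\\
Polynomial copula (\ref{J}) & 0.577 & 0.775 & 0.861 & 0.906\\
Best copula of rank $n$ & 0.889 & 0.960 & 0.980 & 0.988\\
\hline
\end{tabular}
\end{center}
\end{table}

\section{Discussion}

We have determined the range of Spearman's rho and Kendall's tau over all bivariate copulas with a given number of terms. A new family of the form (\ref{rank}) may be smoother or easier to fit than the checkerboard family with the same number of terms, but it cannot have a wider range of either coefficient.

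The conclusion that mixtures are optimal is specific to real-valued variables. Let $X$ and $Y$ take values in $\{-1,1\}^d$, with density $(1+x\cdot y/\sqrt d)^2/2$ relative to the uniform distribution. Both marginals are uniform, the rank is $1+d(d+1)/2$, and $E(X\cdot Y)=\sqrt d$. For a mixture of $r$ products with the same marginals and with component label $Z$, the entropy inequality gives $E|E(X\mid Z)|^2\le2\log r$, and likewise for $Y$. Such a mixture therefore has $E(X\cdot Y)\le2\log r$.

Several questions remain open. Theorems \ref{thm:unequal} and \ref{thm:poly} are asymptotic, and we do not have exact values for general finite $r$ or $n$. We have not found the analogue of the constant $\pi^2$ for Kendall's tau. We also do not know whether $C_r^*$ minimizes $E|U-V|$, and hence maximizes Spearman's footrule, among copulas of rank at most $r$.

\appendix

\section{Preliminary lemmas}

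The first lemma is the theorem of Hobby and Rice (1965). An increasing change of variable reduces a general interval to $[0,1]$.

\begin{lemma}\label{lem:HR}
Let $\varphi_1,\ldots,\varphi_k$ be real integrable functions on an interval. There is a function $h$ with values $\pm1$ and at most $k$ sign changes such that $\int h\varphi_i=0$ for all $i$.
\end{lemma}

\begin{lemma}\label{lem:density}
If $H$ has rank at most $r$, then it has a density $a(x)\cdot b(y)$ relative to $F\times G$, where $a$ and $b$ are bounded measurable functions with values in $\R^r$. Moreover, (\ref{sigma}) holds with $\sigma=0$ for suitable $e_1,\ldots,e_{r-1}$.
\end{lemma}

\begin{proof}
Take a representation (\ref{rank}) with the smallest number $s$ of terms. The $B_k$ are then linearly independent, so there are points $y_1,\ldots,y_s$ for which the matrix $(B_k(y_l))$ is invertible. Hence each $A_k$ is a linear combination of the functions $H(\cdot,y_l)$. Each of these is the distribution function of a measure with density at most $1$ relative to $F$. The same argument applies to the $B_k$, which proves the first assertion.

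The operator $f\mapsto E[f(X)\mid Y]$ therefore has rank at most $r$. It preserves constants and maps centered functions to centered functions. Its restriction to centered functions thus has rank at most $r-1$, and we let the $e_i$ span the orthogonal complement of the kernel of this restriction.
\end{proof}

\begin{lemma}\label{lem:fold}
Let $X$ and $Y$ have finite variances, and let $e_1,\ldots,e_{r-1}\in L^2(F)$. There is a continuous function $f$ on $\R$, with at most $r$ linear pieces, each of slope $\pm1$, such that $f(X)$ is uncorrelated with every $e_i(X)$. It satisfies $\Var f(X)\ge Q_r(F)$ and $\Var f(Y)\ge Q_r(G)$.
\end{lemma}

\begin{proof}
Center the $e_i$, and put $\varphi_i(s)=E[e_i(X)(\one\{X>s\}-\one\{0>s\})]$. Then $\int|\varphi_i|\le E|Xe_i(X)|<\infty$. Take $h$ from Lemma \ref{lem:HR} and let $f(x)=\int_0^xh$. By Fubini's theorem, $E[f(X)e_i(X)]=\int h\varphi_i=0$.

For any constant $m$, we have $|f(x)-m|=|x-c_k|$ on the $k$th piece, for some $c_k$. Hence $(f(x)-m)^2\ge\min_k(x-c_k)^2$. Taking $m=Ef(X)$ and then $m=Ef(Y)$ gives the two inequalities.
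\end{proof}

\section{Proof of Theorem \ref{thm:main}}

By Lemma \ref{lem:density}, $C$ has a density $c(u,v)=a(u)\cdot b(v)$. Replacing $V$ by $1-V$ preserves the rank and changes the signs of $\rho$ and $\tau$, so it suffices to prove the upper bounds. Direct calculation shows that $C_r^*$ attains them.

\subsection{Spearman's rho}

Lemmas \ref{lem:density} and \ref{lem:fold} give a function $f$ with slopes $\pm1$ such that $f(U)$ and $f(V)$ are uncorrelated. Let $\ell_1,\ldots,\ell_s$, with $s\le r$, be the lengths of its maximal linear pieces in $[0,1]$. Since $f$ is $1$-Lipschitz,
\[
 E(U-V)^2\ge E\{f(U)-f(V)\}^2=2\Var f(U)\ge\frac16\sum_{k=1}^s\ell_k^3\ge\frac1{6r^2}.
\]
This proves that $\rho\le1-1/r^2$.

If equality holds, then $s=r$, every $\ell_k$ is $1/r$, and $|f(U)-f(V)|=|U-V|$ almost surely. Thus no turning point $k/r$ lies strictly between $U$ and $V$, and $C$ is concentrated on the $r$ diagonal squares. The operator with kernel $c$ is then a direct sum of $r$ nonzero operators, so each of them has rank one. A product density on a square with uniform marginals is constant. Hence $C=C_r^*$.

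\subsection{Kendall's tau}

Let $\mathcal K$ be the closed convex set of all $x\in\R^r$ for which $x\cdot b(\cdot)$ is a probability density on $[0,1]$. After a change on a null set, $a(u)\in\mathcal K$ for all $u$. Define
\[
 \omega(x,y)=\iint\sgn(v-w)\,\{x\cdot b(v)\}\{y\cdot b(w)\}\,dv\,dw.
\]
This form is bilinear and antisymmetric, and $|\omega|\le1$ on $\mathcal K\times\mathcal K$. For {\it any} bounded measurable function $a:[0,1]\to\mathcal K$, put
\[
 W_a(u,t)=1-\sgn(u-t)\,\omega(a(u),a(t)).
\]
This kernel is symmetric and nonnegative. For the function $a$ that belongs to $C$,
\begin{equation}\label{tauW}
 1-\tau(C)=\iint W_a(u,t)\,du\,dt.
\end{equation}

{\it Step 1: a bound for the largest row integral.}
Let $a:[0,1]\to\mathcal K$ be bounded and measurable. By Lemma \ref{lem:HR}, there is a function $h$ with values $\pm1$ and at most $r$ sign changes such that $\int ha=0$. Since $a(u)\cdot\int b=1$, we also have $\int h=0$.

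Put $z(u)=\int_0^uh$, and let $u_1<\cdots<u_s$, with $s\le r$, be its turning points. The function $z$ vanishes at $0$ and $1$ and has total variation $1$. Thus $1\le2\sum_k|z(u_k)|$, and
\begin{equation}\label{zmax}
 \max|z|\ge\frac1{2r}.
\end{equation}
Equality requires that $s=r$ and that the values $z(u_k)$ alternate between $1/(2r)$ and $-1/(2r)$.

By bilinearity, $\int\omega(a(u),a(t))h(t)\,dt=0$. Therefore
\begin{equation}\label{key}
 \int_0^1\sgn(u-t)\,h(t)\,W_a(u,t)\,dt=\int_0^1\sgn(u-t)\,h(t)\,dt=2z(u).
\end{equation}
Since $W_a\ge0$ and $z$ is continuous, (\ref{zmax}) and (\ref{key}) give
\begin{equation}\label{rowmax}
 \operatorname*{ess\,sup}_u\int_0^1W_a(u,t)\,dt\ge\frac1r.
\end{equation}

{\it Step 2: making the row integrals equal.}
Suppose first that $a$ takes values $x_1,\ldots,x_N\in\mathcal K$ on consecutive intervals of lengths $p_1,\ldots,p_N$. Then
\[
 \iint W_a=\sum_{i,j}w_{i,j}p_ip_j,\qquad w_{i,j}=1-\sgn(i-j)\,\omega(x_i,x_j),
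\]
where the diagonal terms are correct because $\omega(x_i,x_i)=0$. The symmetric matrix $(w_{i,j})$ does not depend on the lengths.

Let $q$ minimize this quadratic form over all probability vectors, and let $\lambda$ be the minimum. The first-order condition is
\[
 \sum_jw_{i,j}q_j=\lambda\quad\mbox{whenever }q_i>0.
\]
Let $\tilde a$ take the values $x_i$, in the same order, on intervals of lengths $q_i$. Then $\int W_{\tilde a}(u,t)\,dt=\lambda$ for almost every $u$. Applying (\ref{rowmax}) to $\tilde a$, we obtain
\[
 \iint W_a\ge\lambda\ge\frac1r.
\]

A general $a$ is the $L^2$ limit of its averages over dyadic intervals. These averages lie in $\mathcal K$, and $\iint W_a$ is continuous under $L^2$ convergence. By (\ref{tauW}), $\tau(C)\le1-1/r$.

{\it Step 3: the case of equality.}
Suppose that $\tau(C)=1-1/r$. For any bounded positive probability density $q$ on $[0,1]$, the distribution with density $q(u)c(u,v)$ has continuous marginals and a copula of rank at most $r$. By Step 2,
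\[
 \iint W_a(u,t)q(u)q(t)\,du\,dt\ge\frac1r,
\]
with equality at $q\equiv1$. Varying $q$ shows that $\int W_a(u,t)\,dt=1/r$ for all $u$ in a set $S$ of full measure. By (\ref{key}), equality holds in (\ref{zmax}). Put $u_{r+1}=1$ and $\varepsilon_k=\sgn z(u_k)$.

We choose $x_1,\ldots,x_r\in\mathcal K$ successively, with $x_k$ a limit of $a(u)$ along a sequence in $S$ that decreases to $u_k$. Given $x_k$, let
\[
 W_k(t)=1-\sgn(u_k-t)\,\omega(x_k,a(t))\ge0.
\]
Dominated convergence and (\ref{key}) give
\[
 \int_0^1W_k(t)\,dt=\frac1r=\int_0^1\varepsilon_k\sgn(u_k-t)\,h(t)\,W_k(t)\,dt.
\]
For $k<r$, the factor $\varepsilon_k\sgn(u_k-t)h(t)$ equals $-1$ on $(u_{k+1},u_{k+2})$. Hence $W_k(t)=0$, that is, $\omega(x_k,a(t))=-1$, for almost every $t$ in this interval. We choose the sequence that defines $x_{k+1}$ among these $t$, so that $\omega(x_k,x_{k+1})=-1$.

It follows that the densities $x_k\cdot b$ are carried by $r$ disjoint intervals, arranged in increasing order. The $x_k$ are therefore a basis of $\R^r$, and every $a(u)$ has nonnegative coordinates in this basis. If $Z$ is the index of the interval that contains $V$, then $U$ and $V$ are conditionally independent given $Z$. Consequently,
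\[
 \frac1r=1-\tau(C)=\Pr(Z=Z')+2\Pr\{(U-U')(Z-Z')<0\}.
\]
Since $\Pr(Z=Z')\ge1/r$, the variable $Z$ is uniform and the last probability is zero. Both $U$ and $V$ thus lie in $[(Z-1)/r,Z/r]$, and $C=C_r^*$. \qed

\section{Proof of Proposition \ref{prop:other}}

We keep the notation of Section B.2. For $x\in\mathcal K$, let $F_x$ be the distribution function with density $x\cdot b$, and put $\gamma(x)=\int_0^1F_x(1-F_x)\,dv$. Then $1-\xi(C)=6\int\gamma(a(u))\,du$.

We use the standard Carath\'eodory reduction. The mean of the bounded random vector $(a(U),\gamma(a(U)))$ is a finite convex combination of points $(x_k,\gamma(x_k))$ with $x_k\in\mathcal K$. Minimize $\sum p_k\gamma(x_k)$ over $p_k\ge0$, subject to the $r$ equations $\sum p_kx_k=\int a$, which imply $\sum p_k=1$. This linear program has a solution with at most $r$ nonzero weights.

Since $\sum p_k\,x_k\cdot b(v)=1$ almost everywhere, each density $x_k\cdot b$ with $p_k>0$ is at most $1/p_k$. Hence
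\[
 \gamma(x_k)\ge p_k\int F_{x_k}(1-F_{x_k})\,dF_{x_k}=\frac{p_k}6,
\]
and $1-\xi(C)\ge\sum p_k^2\ge1/r$. For $C_r^*$, every conditional distribution is uniform on an interval of length $1/r$, and equality holds.

Next, take $h$ and $z$ from Step 1. Since $\int ha=0$, we have $E[h(U)\one\{V\le u\}]=0$. Therefore
\[
 |z(u)|=\bigl|E[h(U)(\one\{U\le u\}-\one\{V\le u\})]\bigr|\le2\{u-C(u,u)\},
\]
and (\ref{zmax}) gives $\|M-C\|_\infty\ge1/(4r)$.

Finally, let $C$ be any copula, and interpolate $C(u,v)$ linearly in $u$ between the points $k/r$. The result is a copula and a mixture of $r$ product distributions. A function with slope in $[0,1]$ differs from its chord over an interval of length $1/r$ by at most $1/(4r)$, which gives the stated error. For $C=M$ the interpolant is $C_r^*$. \qed

\section{Proof of Theorem \ref{thm:pearson}}

We may assume that $\sigma_r<1$. Take $\sigma\in(\sigma_r,1)$, functions $e_i$ as in (\ref{sigma}), and $f$ from Lemma \ref{lem:fold}. Then
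\begin{align*}
 E(X-Y)^2&\ge\Var\{f(X)-f(Y)\}\\
 &\ge(1-\sigma)\{\Var f(X)+\Var f(Y)\}\ge(1-\sigma)\{Q_r(F)+Q_r(G)\}.
\end{align*}
Let $\sigma\downarrow\sigma_r$. Standardize $X$ and $Y$, and apply this inequality to $(tX,\pm Y/t)$ with $t>0$, which has the same $\sigma_r$. We obtain
\[
 2|\corr(X,Y)|\le t^2\{1-(1-\sigma_r)\delta_r(F)\}+t^{-2}\{1-(1-\sigma_r)\delta_r(G)\}.
\]
Taking the infimum over $t$ proves (\ref{pearson}).

Now let $F=G$. Let $Z$ be the index of the point nearest to $X$ in an optimal $r$-level quantizer, with a fixed rule for ties. Then $E\Var(X\mid Z)=Q_r(F)$. With probability $\sigma$ put $Y=X$, and otherwise let $Y$ be a conditionally independent copy of $X$ given $Z$. The correlation is $1-(1-\sigma)\delta_r(F)$.

If $f(X)$ is uncorrelated with $\one\{Z=k\}$ for all $k<r$, then $E[f(X)\mid Z]$ is constant, and $\Cov(f(X),g(Y))=\sigma\Cov(f(X),g(X))$. Thus $\sigma_r\le\sigma$. For $\sigma=0$, the distribution is a mixture of at most $r$ products. \qed

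\section{Proof of Theorem \ref{thm:unequal}}

By Hoeffding's covariance formula, $\Delta_r$ is the infimum over copulas of rank at most $r$ of
\[
 \Delta(C)=\iint\{M(s,t)-C(s,t)\}\,\alpha'(s)\beta'(t)\,ds\,dt.
\]
Write $I=[\varepsilon,1-\varepsilon]$ and $\Lambda_I=\int_I(\alpha'\beta')^{1/3}$.

{\it Upper bound.}
We use the usual construction from high-resolution quantization. Divide $(0,1)$ into at most $r$ intervals, let $Z$ be the interval that contains $U$, and let $V$ be a conditionally independent copy of $U$ given $Z$. Then $\Delta(C)=E\Cov(\alpha(U),\beta(U)\mid Z)$.

Fix $\eta\in(0,1)$. Divide $I$ into $\lfloor(1-\eta)r\rfloor$ intervals over which $(\alpha'\beta')^{1/3}$ has equal integrals. An interval of length $\ell$ contributes $(1+o(1))\ell^3\alpha'\beta'/12$, uniformly. The total contribution of $I$ is therefore
\[
 \frac{\Lambda_I^3+o(1)}{12(1-\eta)^2r^2}.
\]

For the two tails we use Pierce's lemma (Graf and Luschgy, 2000, Lemma 6.6, after rescaling): for large $k$, the $k$-level quantization error of a variable $T$ is at most $K_p\|T\|_p^2/k^2$. Apply it with $k=\lfloor\eta r/4\rfloor$ to $\alpha(U)\one\{U\notin I\}$ and to $\beta(U)\one\{U\notin I\}$. By monotonicity, the two quantizers together divide the tails into at most $4k$ intervals. By the Cauchy--Schwarz inequality, these contribute at most
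\[
 K_pk^{-2}\,\|\alpha\one_{I^c}\|_p\,\|\beta\one_{I^c}\|_p.
\]
In particular, $\Delta_r=O(r^{-2})$. Letting $r\to\infty$, then $\varepsilon\to0$, and then $\eta\to0$ gives the upper bound.

{\it Lower bound.}
Take copulas $C$ of rank at most $r$ with $\Delta(C)\le\Delta_r+r^{-3}$. The function $C(s,t)-st$ is a sum of at most $r+1$ products of continuous functions. By Lemma \ref{lem:HR}, there is a function $h$ on $I$, with values $\pm1$ and at most $r+1$ sign changes, such that
\[
 g(t):=\int_I\{M(s,t)-st\}h(s)\alpha'(s)\,ds=\int_I\{M(s,t)-C(s,t)\}h(s)\alpha'(s)\,ds.
\]
The first expression shows that $g''=-h\alpha'$ almost everywhere on $I$ and that $|g'|\le\int_I\alpha'$. The second, together with $M\ge C$, shows that
\[
 \int_I|g|\beta'\le\Delta(C)=O(r^{-2}).
\]
Since the functions $g$ are uniformly Lipschitz, it follows that $\max_I|g|\to0$, and hence $\int_Ig^2=o(r^{-2})$.

Let $\chi$ be a smooth function supported in the interior of $I$, with $0\le\chi\le\beta'/\alpha'$. Integration by parts gives
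\[
 \Delta(C)\ge-\int gg''\chi=\int g'^2\chi-\frac12\int g^2\chi''=\int g'^2\chi+o(r^{-2}).
\]
Divide $I$ into $L$ equal intervals, and on each of them put $m=(\min\alpha')^2\min\chi$. Subdivide further at the sign changes of $h$, which gives at most $r+L+1$ intervals. On one of length $\ell$, we have $g'=\pm\alpha+\mathrm{const}$, so the integral of $g'^2\chi$ is at least $m\ell^3/12$. By H\"older's inequality,
\[
 \int g'^2\chi\ge\frac1{12(r+L+1)^2}\biggl(\int_Im^{1/3}\biggr)^3.
\]
Let $r\to\infty$, then $L\to\infty$, then $\chi\uparrow\beta'/\alpha'$ in the interior of $I$. This gives $\liminf r^2\Delta_r\ge\Lambda_I^3/12$. Letting $\varepsilon\to0$ proves the lower bound, and the limit is finite because $\Delta_r=O(r^{-2})$. \qed

\section{Proof of Theorem \ref{thm:poly}}

Put $X=2U-1$ and $Y=2V-1$, and let $\mu$ be the uniform probability measure on $[-1,1]$. Members of $\mathcal P_n$ correspond to polynomials $c(x,y)$ of degree at most $n-1$ in each variable that are nonnegative on $[-1,1]^2$ and whose integral in either variable with respect to $\mu$ is $1$. We have
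\begin{equation}\label{rhoXY}
 1-\rho=\frac32E(X-Y)^2,\qquad\int(1-x^2)\,d\mu=\frac23.
\end{equation}
Let $P_j$ be the Legendre polynomials. The facts about them used below can be found in Szeg\H o (1975).

\subsection{The lower bound for $1-\rho$}

Fix $x=\cos\theta$ with $\theta\in(0,\pi)$ and $\theta/\pi$ irrational, and fix a small $\varepsilon>0$. An irrational rotation visits each arc with bounded gaps. Hence there is an integer $k\ge n/2+1$, with $k=n/2+O(1)$, such that $(k+\frac12)\theta-\pi/4$ is within $\varepsilon$ of a multiple of $\pi$. Laplace's formula states that, uniformly on compact subsets of $(0,\pi)$,
\[
 P_k(\cos\phi)=\Bigl(\frac2{\pi k\sin\phi}\Bigr)^{1/2}\cos\Bigl\{\Bigl(k+\frac12\Bigr)\phi-\frac\pi4\Bigr\}+O(k^{-3/2}).
\]
For large $n$, this function has no zero with $|\phi-\theta|\le(\pi/2-2\varepsilon)/(k+\frac12)$. Every zero $y_i$ of $P_k$ therefore satisfies
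\[
 |y_i-x|\ge\frac{(\pi-4\varepsilon+o(1))\sin\theta}n.
\]

Gauss quadrature at these zeros has positive weights and is exact in degree $2k-1\ge n+1$. Applying it to $c(x,y)$ and to $(y-x)^2c(x,y)$ gives
\[
 \int(y-x)^2c(x,y)\,d\mu(y)\ge\min_i(y_i-x)^2.
\]
Since $\varepsilon$ is arbitrary, $n^2$ times the left side has lower limit at least $\pi^2(1-x^2)$, for almost every $x$ and for any sequence of copulas in $\mathcal P_n$. Fatou's lemma and (\ref{rhoXY}) give $\liminf n^2(1-\rho)\ge\pi^2$.

\subsection{The construction}

We start from a kernel with the optimal local concentration and then correct its marginals. The {\it cost} of a kernel is its integral against $(x-y)^2\,d\mu(x)\,d\mu(y)$.

{\it Step 1: the main term.}
Let $\nu$ be the arcsine distribution on $[-1,1]$, and let $s(x)=d\mu/d\nu=(\pi/2)\sqrt{1-x^2}$. Fix a small $\varepsilon>0$. By the Weierstrass theorem there is a polynomial $q$, nonnegative on $[-1,1]$ and divisible by $(1-x^2)^4$, such that
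\[
 q^2s\le1-\varepsilon,\qquad\int q^2s\,d\mu\ge1-3\varepsilon.
\]
Put $g=qs$, $m=n-1-\deg q$ and $\vartheta=\pi/(m+2)$. The Fej\'er--Korovkin kernel
\[
 k_m(t)=\frac{2\sin^2\vartheta}{m+2}\biggl\{\frac{\cos((m+2)t/2)}{\cos t-\cos\vartheta}\biggr\}^2
\]
is an even trigonometric polynomial of degree $m$. It is a probability density relative to $dt/(2\pi)$, under which $E\cos t=\cos\vartheta$ (Butzer and Nessel, 1971). The formula also gives $E(\cos t-\cos\vartheta)^2=O(m^{-3})$. Hence
\[
 E\sin^2t\le2(1-\cos\vartheta)\le\pi^2/m^2,\qquad E(1-\cos t)^2=O(m^{-3}).
\]

Let $T(\cos\theta,\cos\phi)=\{k_m(\theta-\phi)+k_m(\theta+\phi)\}/2$. This is a symmetric polynomial Markov kernel relative to $\nu$, of degree $m$ in each variable. For $x=\cos\theta$,
\begin{equation}\label{Tcost}
 \int(y-x)^2T(x,y)\,d\nu(y)=E\{\cos(\theta+t)-\cos\theta\}^2\le\frac{\pi^2(1-x^2)}{m^2}+O(m^{-3}).
\end{equation}
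Define $c_1(x,y)=q(x)q(y)T(x,y)$. Its cost is
\[
 \iint(x-y)^2g(x)g(y)T(x,y)\,d\nu(x)\,d\nu(y).
\]
Using $2g(x)g(y)\le g(x)^2+g(y)^2$, then $g^2\,d\nu=q^2s\,d\mu\le d\mu$, and then (\ref{Tcost}), we see that this is at most $(2\pi^2/3+o(1))/n^2$.

The missing part of each marginal is the polynomial $d=1-q\,Tg$, of degree at most $n-1$. Since $Tg\to g$ uniformly, for large $n$ we have $d\ge\varepsilon/2$ and $\int d\,d\mu\le4\varepsilon$.

We also need a smoothness bound for $d$. For a polynomial $f=\sum f_jP_j$, put $\|f\|_*=\sum j^4|f_j|$. Since $|f_j|\le(2j+1)\|f\|_\infty$, a polynomial of degree $i$ satisfies $\|f\|_*\le K(1+i)^6\|f\|_\infty$. Here and below $K$ denotes an absolute constant. The periodic function $g(\cos\theta)$ has eight continuous derivatives, so the Chebyshev coefficients of $g$ are $O(i^{-8})$. The operator $T$ multiplies them by numbers of modulus at most $1$. As $q$ is fixed, it follows that $\|d\|_*$ is bounded uniformly in $n$.

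{\it Step 2: an auxiliary kernel with uniform marginals.}
Let $l=\lfloor(n+1)/2\rfloor$, and let $t_l$ be the largest zero of $P_l$, so that $1-t_l\le K/n^2$. Let $\kappa(t)$ be the multiple of $\{P_l(t)/(t-t_l)\}^2$ with $\int\kappa\,d\mu=1$. Following Bochner (1954), put
\begin{equation}\label{J}
 J(x,y)=\sum_{j=0}^{2l-2}(2j+1)\lambda_jP_j(x)P_j(y),\qquad\lambda_j=\int\kappa P_j\,d\mu.
\end{equation}
The product formula for Legendre polynomials gives
\[
 J(x,y)=\frac1\pi\int_0^\pi\kappa\Bigl(xy+\sqrt{(1-x^2)(1-y^2)}\cos\phi\Bigr)\,d\phi\ge0.
\]
Thus $J$ is a symmetric Markov kernel relative to $\mu$, and $JP_j=\lambda_jP_j$ for all $j$. Gauss quadrature gives $\lambda_1=t_l$, which is Spearman's rho for this kernel.

Since $|P_j|\le1$ and $|P_j'|\le j^2$ on $[-1,1]$, we have $0\le1-\lambda_j\le j^2(1-t_l)$. For every polynomial $f$, therefore,
\begin{equation}\label{IJ}
 \|(\mathrm{Id}-J)^if\|_\infty\le Kn^{-2i}\|f\|_*,\qquad i=1,2.
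\end{equation}
Applying this with $i=1$ to $f(x)=(x-z)^2$ at the point $z$ gives
\begin{equation}\label{Jcost}
 \int(x-z)^2J(x,z)\,d\mu(x)\le K/n^2,\qquad -1\le z\le1.
\end{equation}

{\it Step 3: correcting the marginals.}
Put
\[
 w=2d-Jd-n^{-3},\qquad e=d-Jw=(\mathrm{Id}-J)^2d+n^{-3}.
\]
By Step 1 and (\ref{IJ}), for large $n$ we have $w\ge0$, $\int w\,d\mu\le4\varepsilon$ and $0<e\le2n^{-3}$. Define
\[
 c(x,y)=c_1(x,y)+\int J(x,z)w(z)J(z,y)\,d\mu(z)+\frac{e(x)e(y)}{\int e\,d\mu}.
\]
This is a symmetric nonnegative polynomial of degree at most $n-1$ in each variable. Its marginals are $(1-d)+Jw+e=1$, so it defines a member of $\mathcal P_n$.

By (\ref{Jcost}), the second term has cost at most $K\varepsilon/n^2$. The third has cost $O(n^{-3})$. Hence (\ref{rhoXY}) gives
\[
 \limsup_{n\to\infty}n^2(1-\rho)\le\pi^2+K\varepsilon.
\]
Since $\varepsilon$ is arbitrary, the theorem follows. \qed

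\section*{References}
\begingroup
\small
\setlength{\parindent}{-1.5em}
\setlength{\leftskip}{1.5em}
\setlength{\parskip}{2pt}

\hspace*{-1.5em}Amblard, C., Girard, S., 2002. Symmetry and dependence properties within a semiparametric family of bivariate copulas. J. Nonparametr. Stat. 14, 715--727.

Amblard, C., Girard, S., Menneteau, L., 2013. Bivariate copulas defined from matrices. arXiv:1310.5560.

Baker, R., 2008. An order-statistics-based method for constructing multivariate distributions with fixed marginals. J. Multivariate Anal. 99, 2312--2327.

Blier-Wong, C., 2026. Stochastic representation of Sarmanov copulas. arXiv:2601.09016.

Bochner, S., 1954. Positive zonal functions on spheres. Proc. Natl. Acad. Sci. USA 40, 1141--1147.

Butzer, P.L., Nessel, R.J., 1971. Fourier Analysis and Approximation. Birkh\"auser, Basel.

Chatterjee, S., 2021. A new coefficient of correlation. J. Amer. Statist. Assoc. 116, 2009--2022.

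Dette, H., Siburg, K.F., Stoimenov, P.A., 2013. A copula-based non-parametric measure of regression dependence. Scand. J. Stat. 40, 21--41.

Dou, X., Kuriki, S., Lin, G.D., Richards, D., 2016. EM algorithms for estimating the Bernstein copula. Comput. Statist. Data Anal. 93, 228--245. arXiv:1301.2677.

Dou, X., Kuriki, S., Lin, G.D., Richards, D., 2021. Dependence properties of B-spline copulas. Sankhy\=a A 83, 283--311.

Gouveia, J., Parrilo, P.A., Thomas, R.R., 2013. Lifts of convex sets and cone factorizations. Math. Oper. Res. 38, 248--264.

Graf, S., Luschgy, H., 2000. Foundations of Quantization for Probability Distributions. Lecture Notes in Mathematics 1730. Springer, Berlin.

Hobby, C.R., Rice, J.R., 1965. A moment problem in $L_1$ approximation. Proc. Amer. Math. Soc. 16, 665--670.

Huang, J.S., Kotz, S., 1984. Correlation structure in iterated Farlie--Gumbel--Morgenstern distributions. Biometrika 71, 633--636.

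Kwok, T.C., Lau, L.C., Lee, Y.T., Oveis Gharan, S., Trevisan, L., 2013. Improved Cheeger's inequality: analysis of spectral partitioning algorithms through higher order spectral gap. Proc. 45th ACM Symposium on Theory of Computing, 11--20.

Lancaster, H.O., 1958. The structure of bivariate distributions. Ann. Math. Statist. 29, 719--736.

Lin, G.D., Huang, J.S., 2010. A note on the maximum correlation for Baker's bivariate distributions with fixed marginals. J. Multivariate Anal. 101, 2227--2233.

Max, J., 1960. Quantizing for minimum distortion. IRE Trans. Inform. Theory 6, 7--12.

Micchelli, C.A., Pinkus, A., 1978. Some problems in the approximation of functions of two variables and $n$-widths of integral operators. J. Approx. Theory 24, 51--77.

Motzkin, T.S., Straus, E.G., 1965. Maxima for graphs and a new proof of a theorem of Tur\'an. Canad. J. Math. 17, 533--540.

Schucany, W.R., Parr, W.C., Boyer, J.E., 1978. Correlation structure in Farlie--Gumbel--Morgenstern distributions. Biometrika 65, 650--653.

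Shubina, M., Lee, M.-L.T., 2004. On maximum attainable correlation and other measures of dependence for the Sarmanov family of bivariate distributions. Comm. Statist. Theory Methods 33, 1031--1052.

Stuart, A., 1953. The estimation and comparison of strengths of association in contingency tables. Biometrika 40, 105--110.

Szeg\H o, G., 1975. Orthogonal Polynomials, 4th ed. American Mathematical Society, Providence.

\endgroup

\end{document}
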